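\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[letterpaper,margin=1in]{geometry}
\parskip \smallskipamount
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\Tr}{Tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\title[Gaussian matrices with matrix coefficients]{On the rank and fractional moments of complex Gaussian random matrices with matrix coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Let $X=\sum_i G_i\otimes A_i$, where the $G_i$ are independent $n\times n$ standard complex Gaussian matrices and the $A_i$ are arbitrary matrices. We prove a recursion inequality in the dimension for the moments of $XX^*$ of order $k\in[0,1)$. It shows that the normalized $k$-th moment is at least $1-\delta_k(n)$ times its large $n$ limit, whatever the number and size of the $A_i$. For $k=0$, where the moment is the rank, the best constant is exactly $\delta_0(n)=\binom{2n}{n}4^{-n}$. For $0<k<\frac12$ it has exact order $n^{-k-1/2}$. For the average singular value, $k=\frac12$, it has order $1/n$ up to a factor $\log^2 n$.
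\end{abstract}
\maketitle

\section{Introduction and main result}

Let $G_1,\dots,G_N$ be independent $n\times m$ matrices with i.i.d.\ $\mathcal{CN}(0,1)$ entries, and let $A_1,\dots,A_N$ be complex $d\times d$ matrices. We consider
\[
X_{n,m}=\sum_{i=1}^N G_i\otimes A_i ,
\]
an $n\times m$ array of i.i.d.\ Gaussian $d\times d$ blocks. For $k>0$ put
\[
Q_k(n,m)=\E\big[\Tr (X_{n,m}X_{n,m}^*)^k\big],\qquad C_k(n)=\frac{Q_k(n,n)}{n^{1+k}}.
\]
Let $Q_0(n,m)$ be the almost sure rank of $X_{n,m}$, and define $C_0(n)$ by the same formula. We set $Q_k(n,m)=0$ if $nm=0$.

For $d=N=A_1=1$ these are the moments of the Laguerre unitary ensemble, and $C_{1/2}(n)$ is the normalized average singular value. In their work on the little Grothendieck problem, Bandeira, Kennedy and Singer \cite{BKS} conjectured that it decreases with $n$. This was proved by Hutn\'{\i}k \cite{H}. Baslingker and Dan \cite{BD} and Hutn\'{\i}k \cite{H} then showed that $C_k(n)$ decreases for every $k\in(0,1)$, using a three-term recursion in the dimension from \cite{CMOS}. So in the scalar case a fractional moment never falls below its limit. The excess has order $n^{-2k-1}$ for $k<\frac12$ and $n^{-2}\log n$ for $k=\frac12$; see \cite{AP,H}.

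We ask how much of this survives for matrix coefficients, where no such exact formulas are available. For $k>0$ the limits
\[
F_k(n,m)=\lim_{M\to\infty}M^{-1-k}Q_k(Mn,Mm),\qquad C_k(\infty)=F_k(1,1)
\]
exist and are described by free probability \cite{V,S}. For $k=0$ the limit $C_0(\infty)$ is the noncommutative rank
\[
\rho=\min\{2d-\dim U-\dim V:\ U,V\subset\C^d \text{ subspaces},\ A_iU\perp V\text{ for all } i\}.
\]
Define $\delta_k(n)$ to be the smallest number such that
\[
C_k(n)\ge(1-\delta_k(n))\,C_k(\infty)\qquad\text{for all } d,\ N \text{ and } A_1,\dots,A_N .
\]

The known comparisons with the free limit do not give a bound of this form. The estimates of Haagerup and Thorbj{\o}rnsen \cite{HT} depend on $d$. Those of Bandeira, Boedihardjo and van Handel \cite{BBH} are free of $d$, but they concern polynomial or smooth statistics, and their errors are additive and depend on the largest variance. For the rank, Fortin and Reutenauer \cite{FR} proved $\delta_0(1)\le\frac12$. Derksen and Makam showed that $\frac12$ is optimal \cite{DM2}, and that $C_0(n)=\rho$ once $n\ge d-1$ \cite{DM1}.

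We show that the recursion in the dimension survives as an inequality, and use it to estimate $\delta_k(n)$.

\begin{theorem}\label{main}
For all $n,m\ge1$ and all coefficients $A_1,\dots,A_N$, the following hold.
\begin{enumerate}
\item For $k\in(0,1)$,
\begin{equation}\label{rec}
(n+m-k)\,Q_k(n,m)\ge n\,Q_k(n-1,m)+m\,Q_k(n,m-1)+F_k(n,m).
\end{equation}
For $k\in(1,2)$ the reverse inequality holds.
\item For $k=0$,
\begin{equation}\label{rec0}
2Q_0(n,m)\ge Q_0(n-1,m)+Q_0(n,m-1)+\rho,
\end{equation}
and $\delta_0(n)=\binom{2n}{n}4^{-n}$.
\item For $k\in(0,1)$ there are constants $c_k,K_k>0$, depending only on $k$, such that
\[
c_k\,n^{-k-1/2}\le\delta_k(n)\le K_k\cdot
\begin{cases}
n^{-k-1/2}, & 0<k<\frac12,\\
n^{-1}\log^2(n+1), & k=\frac12,\\
n^{-1}\log (n+1), & \frac12<k<1.
\end{cases}
\]
\end{enumerate}
\end{theorem}

Thus matrix coefficients can reverse the sign of the finite size correction, and for $0<k<\frac12$ the worst case has exactly half the scalar exponent. For $k\geq\frac12$ our two bounds do not match, and we do not determine the exact order there.

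Some ingredients of the proof have a history. The variational formula in Step 1 is a regularized version of the capacity of Gurvits \cite{G}, which was related to free determinants by Mai and Speicher \cite{MS}. Step 5 combines the first order argument behind \cite{FR} with the rectangular ranks studied in \cite{DM1}. The exterior algebra coefficients of Step 6 give the extremal examples for $n=1$ in \cite{DM2,HI,HM}, and the corresponding block matrix is the Koszul flattening of Landsberg and Ottaviani \cite{LO}.

\begin{proof}
Below, $K$ denotes a constant that depends only on $k$ and may change from line to line. Put $\Phi(b)=\sum_iA_ibA_i^*$ and $\Phi^*(a)=\sum_iA_i^*aA_i$. For $0<k<1$ and $x\geq0$ we have
\begin{equation}\label{mellin}
x^k=\gamma_k\int_0^\infty t^{k-1}\log(1+x/t)\,dt,\qquad \gamma_k=\frac{k\sin\pi k}{\pi}.
\end{equation}

\emph{Step 1. A variational formula for the limit.}
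We use the following standard facts \cite{V,S,HRS}. As $M\to\infty$, the expected eigenvalue counting measure of $X_{Mn,Mm}X_{Mn,Mm}^*/M$, divided by $M$, converges with all its moments to a compactly supported measure $\mu_{n,m}$. Hence $F_k(n,m)=\int x^k\,d\mu_{n,m}$. For each $t>0$ the system
\begin{equation}\label{dyson}
a^{-1}=1+\frac mt\,\Phi(b),\qquad b^{-1}=1+\frac nt\,\Phi^*(a)
\end{equation}
has exactly one solution in positive definite $d\times d$ matrices, and $\int\frac{x}{x+t}\,d\mu_{n,m}=n\Tr(1-a)$. The measure $\mu=\mu_{1,1}$ is the distribution of $X_\infty X_\infty^*$ under $\tau\otimes\Tr$. Here $X_\infty=\sum_i c_i\otimes A_i$, and $(c_i)$ is a free circular system with trace $\tau$. Finally, for any matrices $B_i$,
\begin{equation}\label{norm}
\Big\|\sum_i c_i\otimes B_i\Big\|\le\Big\|\sum_iB_iB_i^*\Big\|^{1/2}+\Big\|\sum_iB_i^*B_i\Big\|^{1/2}.
\end{equation}

For $a>0$ put $h(a)=\Tr(a-1-\log a)\geq 0$, and define
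\[
\ell(n,m;t)=\min_{a,b>0}\Big[n\,h(a)+m\,h(b)+\frac{nm}{t}\Tr a\Phi(b)\Big].
\]
The minimum exists because $h$ is coercive and the last term is nonnegative. The critical point equations are \eqref{dyson}, so the minimizer is unique. By the envelope theorem,
\[
-t\,\partial_t\ell=\frac{nm}t\Tr a\Phi(b)=n\Tr(1-a)=\int\frac x{x+t}\,d\mu_{n,m}.
\]
Testing with $a=b=1$ shows that $\ell\to0$ as $t\to\infty$. Therefore
\begin{equation}\label{var}
\ell(n,m;t)=\int\log(1+x/t)\,d\mu_{n,m}(x).
\end{equation}

\emph{Step 2. The recursion.}
Write $X=X_{n,m}$ and
\[
L(n,m)=\E\log\det(1+XX^*/t),\qquad D=-t\,\partial_tL(n,m)=\E\Tr XX^*(t+XX^*)^{-1}.
\]
Let $R=(t+XX^*)^{-1}$ and $R'=(t+X^*X)^{-1}$. Let $a=tR_{nn}$ and $b=tR'_{mm}$ be the last diagonal blocks. These are random positive definite $d\times d$ matrices. The Schur complement formula gives
\[
-\E\log\det a=L(n,m)-L(n-1,m),\qquad -\E\log\det b=L(n,m)-L(n,m-1).
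\]
Since block rows and block columns are exchangeable,
\[
\E\Tr(1-a)=D/n,\qquad \E\Tr(1-b)=D/m .
\]

Next let $g_i$ be the $(n,m)$ entry of $G_i$, and let $E_i=e_{nm}\otimes A_i$. Then
\[
\frac{\partial}{\partial\bar g_i}(X^*R)=(1-X^*RX)E_i^*R=tR'E_i^*R .
\]
By exchangeability and Gaussian integration by parts,
\[
D=nm\sum_i\E\big[g_i\Tr E_iX^*R\big]=\frac{nm}{t}\,\E\Tr a\Phi(b).
\]

Now insert the random pair $(a,b)$ in the definition of $\ell$ and take expectations. The three linear terms contribute $-D-D+D$, so
\begin{equation}\label{logrec}
n\big[L(n,m)-L(n-1,m)\big]+m\big[L(n,m)-L(n,m-1)\big]+t\,\partial_tL(n,m)\ge\ell(n,m;t).
\end{equation}
Integrating against $\gamma_kt^{k-1}dt$, and using \eqref{mellin} and \eqref{var}, gives \eqref{rec}.

For $1<k<2$, observe that the operator on the left of \eqref{logrec} fixes the function $nm\Tr\Phi(1)/t$, and that $Q_1(n,m)=F_1(n,m)=nm\Tr\Phi(1)$. Subtract \eqref{logrec} from this identity and use
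\[
x^k=|\gamma_k|\int_0^\infty t^{k-1}\big(x/t-\log(1+x/t)\big)\,dt .
\]
This gives the reverse inequality and proves (1).

\emph{Step 3. Dependence of the limit on the shape.}
Iterating \eqref{rec} leads to rectangular shapes, so we must compare $F_k(i,j)$ with $F_k(1,1)$ uniformly in the coefficients. Fix $0<k<1$. For $y\in[0,1]$ let
\[
\omega(y)=y^{k+1/2}\ \ (k<\tfrac12),\qquad \omega(y)=y\log(e/y)\ \ (k=\tfrac12),\qquad \omega(y)=y\ \ (k>\tfrac12).
\]
This function is increasing and concave, and $\omega(y)\ge y$. For integers $i,j\ge0$, not both zero, put $S=(i+j)/2$ and $\varepsilon=(i-j)/(i+j)$. We claim that
\begin{equation}\label{shape}
\frac{F_k(i,j)+F_k(j,i)}2\ge S^{1+k}\big(1-K\omega(\varepsilon^2)\big)\,C_k(\infty).
\end{equation}
Since $F_k\ge0$, we may assume $|\varepsilon|\le\frac13$. Define
\[
\mathcal G_\varepsilon(a,b)=(1+\varepsilon)h(a)+(1-\varepsilon)h(b)+t^{-1}\Tr a\Phi(b),\qquad g_\varepsilon(t)=\min_{a,b>0}\mathcal G_\varepsilon(a,b).
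\]
By \eqref{mellin}, \eqref{var} and scaling,
\begin{equation}\label{scale}
F_k(i,j)=S^{1+k}(1-\varepsilon^2)^k\,\gamma_k\int_0^\infty t^{k-1}g_\varepsilon(t)\,dt .
\end{equation}

Fix $t$, suppose first that $\varepsilon>0$, and let $(a,b)$ be the minimizer of $\mathcal G_0$. Put $B_l=t^{-1/2}a^{1/2}A_lb^{1/2}$. By \eqref{dyson},
\begin{equation}\label{sub}
\sum_lB_lB_l^*=1-a\le1,\qquad\sum_lB_l^*B_l=1-b\le1 .
\end{equation}
Any other positive pair can be written as $a'=a^{1/2}e^ua^{1/2}$, $b'=b^{1/2}e^vb^{1/2}$ with $u,v$ Hermitian. Using the Hilbert--Schmidt norm, define a positive measure on $\mathbb R^2$ by
\[
\nu(I\times J)=\sum_l\|1_I(u)\,B_l\,1_J(v)\|_2^2 .
\]
Let $\psi(s)=e^s-1-s\geq0$. By \eqref{sub},
\[
h(a')-h(a)=\Tr a\psi(u)-\Tr(1-a)u=\Tr a\psi(u)-\int s\,d\nu(s,s'),
\]
and similarly for $b$. Also $t^{-1}\Tr a'\Phi(b')=\int e^{s+s'}d\nu$. Hence
\begin{equation}\label{diff}
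\begin{split}
\mathcal G_\varepsilon(a',b')-\mathcal G_\varepsilon(a,b)={}&(1+\varepsilon)\Tr a\psi(u)+(1-\varepsilon)\Tr b\psi(v)\\
&+\int\big[\psi(s+s')+\varepsilon(s+s')-2\varepsilon s\big]\,d\nu .
\end{split}
\end{equation}

If $s>r$ and $s'\ge-r/2$, then $s+s'>r/2$. Therefore
\[
\int s\,d\nu\le2\int(s+s')_+\,d\nu+\int_0^\infty\nu_r\,dr,\qquad \nu_r=\nu\{s>r,\ s'<-r/2\}.
\]
For $\theta\ge-1$ we have $\sup_w(\theta w-\psi(w))=(1+\theta)\log(1+\theta)-\theta\le\theta^2$. Thus
\[
\psi(w)+\varepsilon w-4\varepsilon w_+\ge\psi(w)-3\varepsilon|w|\ge-9\varepsilon^2,
\]
and the integral in \eqref{diff} is at least
\begin{equation}\label{int}
-9\varepsilon^2\Tr(1-a)-2\varepsilon\int_0^\infty\nu_r\,dr .
\end{equation}

To bound $\nu_r$, put
\[
\beta=\frac{12\varepsilon}{e^r-1},\qquad\beta'=\frac{24\varepsilon}{1-e^{-r/2}},
\]
and consider the spectral projections
\[
E=1_{\{u>r\}},\quad E'=1_{\{v<-r/2\}},\quad P=1_{\{a\le\beta\}},\quad P'=1_{\{b\le\beta'\}}.
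\]
We have
\[
EB_lE'=EPB_lP'E'+E(1-P)B_lE'+EPB_l(1-P')E' .
\]
Using \eqref{sub}, $1-P\le a/\beta$ and $1-P'\le b/\beta'$, we obtain
\[
\nu_r\le3\Big[m_r+\frac{\Tr aE}{\beta}+\frac{\Tr bE'}{\beta'}\Big],\qquad m_r=\sum_l\|PB_lP'\|_2^2 .
\]
By functional calculus, $\int_0^\infty(e^r-1)E\,dr\le\psi(u)$ and $\int_0^\infty(1-e^{-r/2})E'\,dr\le2\psi(v)$. Consequently
\[
2\varepsilon\int_0^\infty\nu_r\,dr\le6\varepsilon\int_0^\infty m_r\,dr+\tfrac12\Tr a\psi(u)+\tfrac12\Tr b\psi(v).
\]
The last two terms are absorbed by the first line of \eqref{diff}, and $m_r$ does not depend on $(a',b')$. Together with \eqref{int}, this gives
\begin{equation}\label{geps}
g_\varepsilon(t)\ge g_0(t)+\varepsilon\big(h(a)-h(b)\big)-9\varepsilon^2\Tr(1-a)-6\varepsilon\int_0^\infty m_r\,dr .
\end{equation}

It remains to express the errors through $\mu$. We have $m_r=(\tau\otimes\Tr)(ZZ^*)$, where
\[
Z=\sum_lc_l\otimes PB_lP'=t^{-1/2}(1\otimes Pa^{1/2})\,X_\infty\,(1\otimes b^{1/2}P').
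\]
By \eqref{norm} and \eqref{sub}, $\|Z\|\le2$. Since $a,b\le1$ and $(e^r-1)(1-e^{-r/2})\ge r^2e^{r/4}/2$,
\[
\|Pa^{1/2}\|^2\,\|b^{1/2}P'\|^2\le\min(1,\beta\beta')\le\theta_r:=\min\big(1,\,576\,\varepsilon^2r^{-2}e^{-r/4}\big).
\]
So the generalized singular values of $Z$ are at most $(\theta_r/t)^{1/2}$ times those of $X_\infty$. It follows that
\[
m_r\le\int\min(\theta_rx/t,4)\,d\mu(x).
\]
Moreover $\Tr(1-a)=\int\frac{x}{x+t}\,d\mu\le\int\min(x/t,4)\,d\mu$.

Exchanging rows and columns gives \eqref{geps} for $-\varepsilon$, with the opposite linear term and the same bounds on the errors. Add the two inequalities and integrate in $t$, using $\int_0^\infty t^{k-1}\min(y/t,4)\,dt=Ky^k$. We get
\[
\gamma_k\int_0^\infty t^{k-1}\,\frac{g_\varepsilon(t)+g_{-\varepsilon}(t)}2\,dt\ge\Big(1-K\varepsilon^2-K\varepsilon\int_0^\infty\theta_r^k\,dr\Big)C_k(\infty).
\]
Splitting the last integral at $r=\varepsilon$ shows that $\varepsilon\int_0^\infty\theta_r^k\,dr\le K\omega(\varepsilon^2)$. With \eqref{scale}, this proves \eqref{shape}.

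\emph{Step 4. The upper bounds in (3).}
Let $I,J$ be independent $\mathrm{Binomial}(n,p)$ variables, and put $f(p)=\E\,Q_k(I,J)$. Then
\[
pf'(p)=\E\big[I\,(Q_k(I,J)-Q_k(I-1,J))+J\,(Q_k(I,J)-Q_k(I,J-1))\big].
\]
Hence \eqref{rec} gives $pf'(p)-kf(p)\ge\E F_k(I,J)$. Since $f(p)=O(p^2)$ as $p\to0$,
\begin{equation}\label{thin}
Q_k(n,n)\ge\int_0^1p^{-k-1}\,\E F_k(I,J)\,dp .
\end{equation}

Let $S=(I+J)/2$. Given $S>0$, the difference $I-J$ is a sum of $2S$ signs drawn without replacement from $n$ plus signs and $n$ minus signs. Thus $\varepsilon=(I-J)/(2S)$ is conditionally symmetric, and $\E[\varepsilon^2\mid S]\le1/(2S)$. By \eqref{shape} and Jensen's inequality,
\[
\E F_k(I,J)\ge\Big((np)^{1+k}-K\,\E\big[S^{1+k}\omega(1/(2S));\,S>0\big]\Big)C_k(\infty).
\]
The expectation on the right is at most
\[
(np)^{1/2}\ \ (k<\tfrac12),\qquad (np)^{1/2}\log(2en)\ \ (k=\tfrac12),\qquad (np)^k\ \ (k>\tfrac12).
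\]
Restricting \eqref{thin} to $p\ge1/n$, we obtain $Q_k(n,n)\ge(n^{1+k}-n^k-Ke_n)\,C_k(\infty)$. Here $e_n$ equals $n^{1/2}$, $n^{1/2}\log(2en)\log n$ and $n^k\log n$ in the three cases. These are the upper bounds in (3).

\emph{Step 5. The rank.}
Almost surely $X=X_{n,m}$ has the largest rank possible for any choice of the $G_i$. The same holds after deleting its last block row or column. Let $U,V\subset\C^d$ be the projections of $\ker X$ and $\ker X^*$ onto their last block coordinates. Counting dimensions,
\begin{equation}\label{dims}
\dim U=d-Q_0(n,m)+Q_0(n,m-1),\qquad\dim V=d-Q_0(n,m)+Q_0(n-1,m).
\end{equation}
If $\langle y,E_ix\rangle\neq0$ for some $x\in\ker X$ and $y\in\ker X^*$, then $X+sE_i$ has larger rank than $X$ for small $s\ne0$. This is impossible, so $A_iU\perp V$ for all $i$. Hence $\rho\le2d-\dim U-\dim V$, which is \eqref{rec0}.

Let $T_{n,m}$ be the number of tosses of a fair coin needed to see either $n$ heads or $m$ tails. The function $r(n,m)=\E T_{n,m}/2$ vanishes when $nm=0$ and satisfies
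\begin{equation}\label{coin}
2r(n,m)=r(n-1,m)+r(n,m-1)+1 .
\end{equation}
By induction, $Q_0(n,m)\ge\rho\,r(n,m)$.

Computing $r(n,n)$ is Banach's matchbox problem. Let $W_j$ be the number of heads minus the number of tails after $j$ tosses, and let $T=T_{n,n}$. Then $|W_T|=2n-T$, so $W$ cannot change sign between times $T$ and $2n$. Therefore $2n-\E T=\E|W_{2n}|=2n\binom{2n}n4^{-n}$, that is,
\begin{equation}\label{rnn}
r(n,n)=n\Big(1-\binom{2n}{n}4^{-n}\Big).
\end{equation}
The definition of $\rho$ gives $Q_0(n,n)\le n\rho$. So we recover $C_0(\infty)=\rho$, and we obtain $\delta_0(n)\le\binom{2n}n4^{-n}$.

\emph{Step 6. The lower bounds on $\delta_k(n)$.}
Take $N=2q+1$ and $d=\binom Nq$. Let $A_i:\Lambda^q\C^N\to\Lambda^{q+1}\C^N$ be $(q+1)^{-1/2}$ times exterior multiplication by the $i$-th basis vector. Then
\begin{equation}\label{ds}
\sum_iA_iA_i^*=\sum_iA_i^*A_i=1 .
\end{equation}
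So \eqref{dyson} has a scalar solution, and $\mu$ is $d$ times the Marchenko--Pastur law $\pi_{\rm MP}$ on $[0,4]$. Also $\rho=d$. Indeed, if $A_iU\perp V$ for all $i$, then
\[
\dim U=\sum_i\|(1-P_V)A_iP_U\|_2^2\le d-\dim V .
\]

Let $\Lambda=\Lambda(\C^n\otimes\C^m)$, and let $f_{jl}$ be exterior multiplication by $e_j\otimes e_l$. Let $Y=Y_{n,m}=(f_{jl})$ be the corresponding $n\times m$ block matrix. We claim that, as $q\to\infty$,
\begin{equation}\label{lim}
d^{-1}Q_k(n,m)\longrightarrow2^{k-nm}\Tr(YY^*)^k\qquad(0\le k<1),
\end{equation}
where the trace means the rank when $k=0$.

The $(j,l)$ block of $X_{n,m}$ is exterior multiplication by $g_{jl}/\sqrt{q+1}$, where the $g_{jl}$ are independent standard Gaussian vectors in $\C^N$. Let $H$ be their span, and write $\Lambda\C^N=\Lambda H\otimes\Lambda H^\perp$. Each $\Lambda^sH$ occurs in $\Lambda^q\C^N$ with multiplicity $\binom{N-nm}{q-s}\sim2^{-nm}d$. For large $q$ the $g_{jl}$ are almost surely a basis of $H$, which gives \eqref{lim} for $k=0$. The Gram matrix of the vectors $g_{jl}/\sqrt{q+1}$ tends in probability to twice the identity. For $0<k<1$ the variables $d^{-1}\Tr(XX^*)^k$ are bounded in $L^{1/k}$, so \eqref{lim} follows in this case too.

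We first bound the rank of $Y$. By skew Howe duality \cite{Ho},
\[
\Lambda=\bigoplus_\lambda V_\lambda\otimes W_{\lambda'} .
\]
Here $\lambda$ runs over partitions in an $n\times m$ box, $\lambda'$ is the conjugate partition, and $V_\lambda$, $W_{\lambda'}$ are irreducible modules of $GL_n$ and $GL_m$. The map $Y:\C^m\otimes\Lambda\to\C^n\otimes\Lambda$ is $GL_m$-equivariant.

Suppose $\lambda$ has $n$ nonzero rows. The Cartan (highest) component of $\C^m\otimes W_{\lambda'}$ has first row of length $n+1$. It does not occur in the target, so it lies in $\ker Y$. Its projection onto the last coordinate is all of $W_{\lambda'}$. Indeed, the adjoint of that projection is the Cartan product with $e_m$. This is injective, because by the Borel--Weil theorem it is multiplication by a nonzero section on the flag variety.

Define $U,V\subset\Lambda$ for $Y$ as in Step 5, and put $D_\lambda=\dim V_\lambda\dim W_{\lambda'}$. We have shown that $\dim U\ge\sum_{\lambda_n>0}D_\lambda$. The family $(f_{jl}^*)$ is unitarily equivalent to $(f_{jl})$, so $Y^*$ is a copy of $Y_{m,n}$. Hence $\dim V\ge\sum_{\lambda_1=m}D_\lambda$. Taking complements in the box preserves $D_\lambda$ and exchanges the conditions $\lambda_1=m$ and $\lambda_n=0$. Therefore $\dim U+\dim V\ge2^{nm}$.

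By the dimension count \eqref{dims}, the function $2^{-nm}\operatorname{rank}Y_{n,m}$ satisfies \eqref{coin} with $\le$ in place of equality. Thus
\begin{equation}\label{rankY}
2^{-nm}\operatorname{rank}Y_{n,m}\le r(n,m).
\end{equation}
With \eqref{rnn} and \eqref{lim}, this completes the proof of (2).

Now let $m=n$ and $0<k<1$. Put $R=(t+YY^*)^{-1}$ and $R'=(t+Y^*Y)^{-1}$, and consider the positive operators $\Theta=\sum_jR_{jj}$ and $\Theta'=\sum_lR'_{ll}$ on $\Lambda$. The anticommutation relations give $[f_{jl}^*,(YY^*)_{ps}]=\delta_{jp}f_{sl}^*$, and hence $[f_{jl}^*,R_{ps}]=-R_{pj}(Y^*R)_{ls}$. So the operator $Z=\sum_l(Y^*RY)_{ll}=n-t\Theta'$ satisfies
\[
Z=\sum_{j,s,l}f_{jl}^*R_{js}f_{sl}=\sum_{j,s,l}R_{js}f_{jl}^*f_{sl}-\Theta Z=n\Theta-(n-t\Theta)-\Theta Z .
\]
Rearranging,
\[
(1+\Theta)(1+\Theta')=1+2n/t .
\]
The operators $\Theta$ and $\Theta'$ have the same normalized trace $\vartheta(t)=2^{-n^2}\Tr R$. By Jensen's inequality,
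\[
\vartheta(t)\ge\vartheta_\infty(t):=\sqrt{1+2n/t}-1=n\int\frac{d\pi_{\rm MP}(x)}{t+nx/2}\qquad(t>0).
\]

The kernel gives a better bound for small $t$. By \eqref{rnn} and \eqref{rankY},
\[
\vartheta(t)\ge\frac nt\binom{2n}n4^{-n}\ge\frac{\sqrt n}{2t}.
\]
Since $\vartheta_\infty(t)\le\sqrt{2n/t}$, we get $\vartheta(t)-\vartheta_\infty(t)\ge\sqrt n/(4t)$ for $t\le1/32$. Now use $x^k=\frac{\sin\pi k}{\pi}\int_0^\infty t^{k-1}\big(1-\frac t{t+x}\big)dt$ to obtain
\[
n\Big(\frac n2\Big)^k\int x^k\,d\pi_{\rm MP}-2^{-n^2}\Tr(YY^*)^k=\frac{\sin\pi k}\pi\int_0^\infty t^k(\vartheta-\vartheta_\infty)\,dt\ge\frac{\sin\pi k}{4\pi k\,32^k}\sqrt n .
\]
Divide by the first term on the left and apply \eqref{lim}. This gives $\delta_k(n)\ge c_kn^{-k-1/2}$ and completes the proof.
\end{proof}

The case $k=\frac12$ has a consequence for the noncommutative Khintchine inequality of Lust-Piquard and Pisier \cite{LP}. Put
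\[
|||A|||=\inf_{A_i=A_i'+A_i''}\Big[\Tr\Big(\sum_iA_i'A_i'^*\Big)^{1/2}+\Tr\Big(\sum_iA_i''^*A_i''\Big)^{1/2}\Big].
\]
Let $\kappa_n$ be the largest constant such that $C_{1/2}(n)\ge\kappa_n|||A|||$ for all coefficients. Haagerup and Musat \cite{HM} proved $\kappa_1=1/\sqrt2$. If only scalar coefficients are allowed, the best constant is that of \cite{BKS}, which decreases to $8/(3\pi)$. With matrix coefficients, the approach is from below and much slower.

\begin{proposition}
There are absolute constants $c,K>0$ such that, for all $n\ge1$,
\[
\frac8{3\pi}-\frac{K\log^2(n+1)}n\le\kappa_n\le\frac8{3\pi}-\frac cn .
\]
\end{proposition}

\begin{proof}
Recall that $\int\sqrt x\,d\pi_{\rm MP}=8/(3\pi)$. By duality, $|||A|||$ is the maximum of $\operatorname{Re}\sum_i\Tr B_i^*A_i$ over families with $\sum_i B_iB_i^*\le1$ and $\sum_i B_i^*B_i\le1$. The coefficients of Step 6 have $|||A|||\ge d$ by \eqref{ds}, and $C_{1/2}(\infty)=8d/(3\pi)$. This gives the upper bound.

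For the lower bound, take a maximizing family $(B_i)$. Write the spectral decompositions
\[
1-\sum_iB_iB_i^*=\sum_jp_ju_ju_j^*,\qquad 1-\sum_iB_i^*B_i=\sum_lp_l'v_lv_l^* .
\]
These matrices have the same trace $\sigma$. If $\sigma>0$, adjoin the matrices $(p_jp_l'/\sigma)^{1/2}u_jv_l^*$ to the family, with the corresponding $A_i$ equal to zero. So we may assume that both sums equal $1$.

Let $Z=\sum_ic_i\otimes B_i$. In the free Wick formula for $(\tau\otimes\mathrm{id})\big(Z(Z^*Z)^j(c_i^*\otimes1)\big)$, every noncrossing pairing contributes $B_i$. There are $\int x^{j+1}d\pi_{\rm MP}$ such pairings. By polynomial approximation, for $s>0$ the contraction $U=Z(s+Z^*Z)^{-1/2}$ satisfies
\[
(\tau\otimes\mathrm{id})\big(U(c_i^*\otimes1)\big)=B_i\int\frac{x}{\sqrt{s+x}}\,d\pi_{\rm MP}(x).
\]
Since $C_{1/2}(\infty)\ge\operatorname{Re}(\tau\otimes\Tr)(U^*X_\infty)$, letting $s\to0$ gives $C_{1/2}(\infty)\ge\frac8{3\pi}|||A|||$. The lower bound now follows from Theorem \ref{main}(3).
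\end{proof}

\end{document}
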